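\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\scov}{sc}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Inc}{Inc}
\DeclareMathOperator{\SFix}{SFix}

\title{On the radius of set-covering of multivalued mappings}
\author{Claude}
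\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A mapping which is set-covering with constant $\alpha$ is known to remain set-covering when a single-valued mapping with Lipschitz constant below $\alpha$ is added to it. In this paper the exact threshold is found for every set-covering mapping from a metric space into a normed space. It is also found for perturbations with at most $k$ values, provided that the mapping is bounded on bounded sets. For Lipschitz mappings on $\R^n$ with bounded values, the supremum of the ratio between this threshold and the set-covering modulus is computed for every $n$, every $k$ and every range space. It is infinite if $k=1<n$, so the analogue of the radius theorem of metric regularity fails, whereas it equals $1$ if $k\ge n$. For $k=2$, its supremum over $n$ is the $1$-summing constant of the dual of the range. Applications to set-inclusion points and to strongly fixed points are given.
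\end{abstract}

\maketitle

\section{Introduction and preliminaries}

A surjective matrix stays surjective under all perturbations of norm below its least singular value, and a rank-one perturbation of exactly that norm destroys surjectivity (see \cite{EY}). Both halves of this statement have nonlinear descendants. The first is Milyutin's theorem, by which a perturbation with Lipschitz constant $\beta$ lowers a covering constant by at most $\beta$ (see \cite{DMO}). The second is the radius theorem, by which the distance to the loss of covering equals the covering modulus. It was proved for convex processes in \cite{Lew}, for mappings with locally closed graph in finite dimensions in \cite{DLR}, and for such mappings between Asplund spaces, under Lipschitz perturbations, in \cite{GK} (see also \cite{Iof}).

In \cite{U15} Uderzo introduced set-covering, a stronger property in which a whole enlargement of a value must be contained in one nearby value. He proved its Milyutin theorem: if $\Psi$ is set-covering with constant $\alpha$ and $g$ is single-valued and Lipschitz with constant $\beta<\alpha$, then $\Psi+g$ is set-covering with constant $\alpha-\beta$ \cite[Proposition 2.13]{U15}. Sufficient conditions of the same kind were later given for the related property of metric $C$-increase under set-valued perturbations (see \cite[Proposition 3.6]{U19} and \cite[Proposition 2.4]{U24}). No estimate in the opposite direction seems to be available.

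The present paper determines how far the threshold $\beta<\alpha$ can be moved when the range $\Y$ is a normed space. Let $\scov\Psi$ be the supremum of the set-covering constants of $\Psi$. Let $\rad_k\Psi$ be the infimum of the Lipschitz constants of the additive perturbations, with at most $k$ values at each point, which destroy set-covering. For every set-covering $\Psi$ on a metric space, $\rad_1\Psi$ turns out to be the best rate at which \emph{translates} of a value are covered by one nearby value. If $\Psi$ is bounded on bounded sets, the same holds for $\rad_k\Psi$, with $k$ translates at a time (Theorem \ref{thm:radius}).

The main result (Theorem \ref{thm:main}) compares the radius with the modulus. For set-covering Lipschitz mappings $\Psi:\R^n\rightrightarrows\Y$ with bounded values, one has
$$
 \scov\Psi\le\rad_k\Psi\le\frac{\scov\Psi}{\omega_{n,k}(\Y)},
$$
where
\begin{equation}\label{eq:omega}
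 \omega_{n,k}(\Y)=\inf_{\substack{y_1^*,\dots,y_n^*\in\Y^*\\ \sum_i\|y_i^*\|=1}}\ \max_{I_1,\dots,I_k}\ \sum_{j=1}^k\Big\|\sum_{i\in I_j}y_i^*\Big\|,
\end{equation}
the maximum being over the partitions of $\{1,\dots,n\}$ into $k$ possibly empty blocks. Explicit examples show that the constant is the best possible for every $n$, $k$ and $\Y$. Thus, in this class, Uderzo's threshold is exact on the line but can be too small by an arbitrary factor on the plane. The equality between radius and modulus is restored by $n$-valued perturbations, and fewer values do not suffice when $\Y$ is Euclidean of dimension at least two. For finite-dimensional $\Y$ and mappings bounded on bounded sets, the best constant valid on all metric domains is also identified (Theorem \ref{thm:range}). For $k=2$ it is the $1$-summing constant of $\Y^*$, which is asymptotic to $\sqrt{\pi m/2}$ for the Euclidean $\R^m$.

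Some ingredients of the proofs are classical. Lemma \ref{lem:lower} corrects at each step the error of the previous one, as in the Lyusternik--Graves iteration. Lemma \ref{lem:upper} uses a Lipschitz envelope, and rank-one Lipschitz perturbations are those employed in \cite{GK}. Theorem \ref{thm:helly} exploits the principle that few constraints are active for generic right-hand sides (compare \cite{SR}).

The rest of this section fixes the notation. The formula for the radius is proved in Section \ref{sec:2}. Section \ref{sec:3} contains the sharp bounds, the extremal examples and the applications.

Throughout, $(X,d)$ is a metric space, $\Y\ne\{0\}$ is a real normed space with closed unit ball $\B$, and $\one=(1,\dots,1)$. The closed ball with center $x$ and radius $r$ is $\ball{x}{r}$. For sets, $\ball{S}{r}=\{y:\dist(y,S)\le r\}$ and $\exc(A,S)=\sup_{a\in A}\dist(a,S)$. Set-valued mappings have nonempty closed values, and their Lipschitz and H\"older properties refer to the Hausdorff distance. The symbol $\mathcal H^s$ stands for the Hausdorff measure, and $1/0=+\infty$, $1/\infty=0$.

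Following \cite{U15}, $\Psi:X\rightrightarrows\Y$ is \emph{set-covering} with constant $\alpha>0$ if
$$
 \forall x\in X,\ \forall r>0\ \ \exists u\in\ball{x}{r}:\quad\ball{\Psi(x)}{\alpha r}\subseteq\Psi(u).
$$
The supremum of such $\alpha$ is $\scov\Psi$, with $\scov\Psi=0$ if there is none. It is useful to allow shapes other than balls. A nonempty set $A\subseteq\Y$ will be called \emph{admissible} for $\Psi$ if
$$
 \forall x\in X,\ \forall r>0\ \ \exists u\in\ball{x}{r}:\quad\Psi(x)+rA\subseteq\Psi(u).
$$

\begin{lemma}\label{lem:adm}
For every $\Psi:X\rightrightarrows\Y$ the following assertions hold.
\begin{enumerate}
\item[(i)] The set $\{0\}$ and all nonempty subsets of admissible sets are admissible.
\item[(ii)] If $A_1,A_2$ are admissible and $\lambda\in[0,1]$, then so is $\lambda A_1+(1-\lambda)A_2$.
\item[(iii)] $\scov\Psi=\sup\{\alpha\ge0:\alpha\B\text{ is admissible}\}$.
\end{enumerate}
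\end{lemma}

\begin{proof}
Assertion (i) is clear. For (ii), use $A_1$ at $x$ with radius $\lambda r$, and then $A_2$ at the resulting point with radius $(1-\lambda)r$. Assertion (iii) follows from $S+s\B\subseteq\ball{S}{s}\subseteq S+s'\B$, valid for $0<s<s'$.
\end{proof}

\section{The radius of set-covering}\label{sec:2}

For $k\in\N$ and $\beta\ge0$, let $\Lc_k(\beta)$ be the class of the mappings $\Phi:X\rightrightarrows\Y$ which are Lipschitz with constant $\beta$ and have at most $k$ points in each value. Let $\Zc_k(\beta)$ be the family of the nonempty subsets of $\beta\B$ with at most $k$ points.

\begin{definition}
The \emph{$k$-valued radius} and the \emph{$k$-translation modulus} of a set-covering mapping $\Psi:X\rightrightarrows\Y$ are, respectively,
\begin{align*}
 \rad_k\Psi&=\inf\{\beta\ge0:\ \scov(\Psi+\Phi)=0\text{ for some }\Phi\in\Lc_k(\beta)\},\\
 \tau_k\Psi&=\sup\{\beta\ge0:\text{ every }Z\in\Zc_k(\beta)\text{ is admissible for }\Psi\},
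\end{align*}
where $\inf\varnothing=+\infty$.
\end{definition}

By Lemma \ref{lem:adm}, one has $\tau_1\Psi\ge\tau_2\Psi\ge\dots\ge\scov\Psi$. The first step is a stability estimate.

\begin{lemma}\label{lem:lower}
Let $\alpha>0$ and $\beta\ge0$. If $Z+\alpha\B$ is admissible for $\Psi$ for every $Z\in\Zc_k(\beta)$, then $\scov(\Psi+\Phi)\ge\alpha$ for every $\Phi\in\Lc_k(\beta)$.
\end{lemma}

\begin{proof}
Fix $x\in X$, $r>0$ and an integer $N>\beta/\alpha$, and put $h=r/N$. Write $\Phi(x)=\{a_1^0,\dots,a_k^0\}$, with repetitions if needed, and set $u_0=x$ and $a_i^{-1}=a_i^0$.

Suppose that $u_j$ and $a_i^j\in\Phi(u_j)$ have been chosen, with $\|a_i^{j-1}-a_i^j\|\le\beta h$. The vectors $(a_i^{j-1}-a_i^j)/h$ form a member of $\Zc_k(\beta)$. Hence there is $u_{j+1}\in\ball{u_j}{h}$ such that
$$
 \Psi(u_j)+a_i^{j-1}+\alpha h\B\subseteq\Psi(u_{j+1})+a_i^j,\qquad i=1,\dots,k.
$$
The Lipschitz property of $\Phi$ provides $a_i^{j+1}\in\Phi(u_{j+1})$ with $\|a_i^j-a_i^{j+1}\|\le\beta h$, so the construction continues.

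Chaining $N$ of these inclusions gives $\Psi(x)+a_i^0+\alpha r\B\subseteq\Psi(u_N)+a_i^{N-1}$. Therefore
$$
 \Psi(x)+a_i^0+(\alpha r-\beta h)\B\subseteq\Psi(u_N)+a_i^N\subseteq(\Psi+\Phi)(u_N),\qquad i=1,\dots,k.
$$
As $d(u_N,x)\le r$, the set $(\alpha-\beta/N)\B$ is admissible for $\Psi+\Phi$. It remains to let $N\to\infty$.
\end{proof}

For the converse it is enough to consider perturbations of the form
\begin{equation}\label{eq:elem}
 \Phi(x)=\{a_i-\psi(x)z_i:\ i=1,\dots,k\},
\end{equation}
where $a_i\in\Y$, $z_i\in\beta\B$, and $\psi:X\to\R$ is bounded and $1$-Lipschitz. They all belong to $\Lc_k(\beta)$.

\begin{lemma}\label{lem:upper}
Let $\Psi$ be set-covering, let $\alpha,\beta\ge0$, and let $Z=\{z_1,\dots,z_k\}\subseteq\beta\B$. Suppose that:
\begin{enumerate}
\item[(i)] either $k=1$, or $\Psi$ is bounded on bounded sets;
\item[(ii)] $\scov(\Psi+\Phi)>\alpha$ for every $\Phi$ of the form \eqref{eq:elem} with these $z_i$.
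\end{enumerate}
Then $\lambda(Z+\alpha\B)$ is admissible for $\Psi$ for every $\lambda\in(0,1)$.
\end{lemma}

\begin{proof}
Put $A=Z+\alpha\B$, fix $x_0\in X$ and $T>0$, and define
\begin{gather*}
 E=\{(w,t)\in X\times[0,T]:\ \Psi(x_0)+tA\subseteq\Psi(w)\},\\
 \psi(x)=\max\Big\{0,\sup_{(w,t)\in E}[t-d(w,x)]\Big\}.
\end{gather*}
The function $\psi$ is $1$-Lipschitz, takes values in $[0,T]$, and satisfies $\psi(w)\ge t$ whenever $(w,t)\in E$. Since $(x_0,0)\in E$, at $x=x_0$ the supremum itself equals $\psi(x_0)$.

If $k=1$, take $a_1=0$. Otherwise, choose $R$ such that $\Psi(x)\subseteq R\B$ on $\ball{x_0}{T+2}$, and take points $a_i$ at mutual distances greater than $2R+2\beta T+1$. Define $\Phi$ by \eqref{eq:elem}. By (ii), $\alpha'\B$ is admissible for $\Psi+\Phi$ for some $\alpha'>\alpha$. Fix $\eta\in(0,1]$ with $\eta(\alpha+\beta)\le\alpha'-\alpha$.

Let $0<r\le\min\{1,1/\alpha'\}$, and pick $(w,t)\in E$ with $t-d(w,x_0)>\psi(x_0)-\eta r$. Then
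\begin{equation}\label{eq:wt}
 d(w,x_0)<T+r,\qquad\psi(w)\le\psi(x_0)+d(w,x_0)<t+\eta r.
\end{equation}
The claim is that $t>T-2r$. There is $u\in\ball{w}{r}$ such that, for every $i$,
$$
 \Psi(w)+a_i-\psi(w)z_i+\alpha'r\B\subseteq\bigcup_{j=1}^k\big(\Psi(u)+a_j-\psi(u)z_j\big).
$$
When $k>1$, the left side lies in $\ball{a_i}{R+\beta T+1}$ and the $j$-th set on the right lies in $\ball{a_j}{R+\beta T}$. So, for any $k$, the left side is contained in the $i$-th set. With $\Delta=\psi(u)-\psi(w)\le r$, this and $(w,t)\in E$ yield
\begin{equation}\label{eq:step}
 \Psi(x_0)+(t+\Delta)z_i+(t\alpha+\alpha'r)\B\subseteq\Psi(u),\qquad i=1,\dots,k.
\end{equation}
Set $t'=t+\Delta+\eta r$. By \eqref{eq:wt}, one has $t'>\psi(u)\ge0$. Moreover $t'\le t+(1+\eta)r$, so the choice of $\eta$ gives
$$
 t'(z_i+\alpha\B)\subseteq(t+\Delta)z_i+(\eta r\beta+t'\alpha)\B\subseteq(t+\Delta)z_i+(t\alpha+\alpha'r)\B.
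$$
Thus \eqref{eq:step} implies $\Psi(x_0)+t'A\subseteq\Psi(u)$. If $t\le T-2r$, then $t'\le T$ and $(u,t')\in E$. This gives $\psi(u)\ge t'$, a contradiction, and the claim is proved.

It follows that $TA\subseteq tA+2r(\alpha+\beta)\B$. Take $\gamma>0$ such that $\gamma\B$ is admissible for $\Psi$. Using it at $w$, one finds $v$ with
$$
 \Psi(x_0)+TA\subseteq\Psi(v),\qquad d(v,x_0)\le T+r+2r(\alpha+\beta)/\gamma.
$$
For small $r$ the last quantity is at most $T/\lambda$. Since $x_0$ and $T$ are arbitrary, $\lambda A$ is admissible.
\end{proof}

The two lemmas give the radius, as well as the exact loss in the modulus.

\begin{theorem}\label{thm:radius}
Let $\Psi:X\rightrightarrows\Y$ be set-covering and let $k\in\N$. If $0\le\beta<\tau_k\Psi$, then
\begin{equation}\label{eq:milyutin}
 \scov(\Psi+\Phi)\ge\Big(1-\frac{\beta}{\tau_k\Psi}\Big)\scov\Psi,\qquad\forall\Phi\in\Lc_k(\beta).
\end{equation}
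Suppose in addition that either $k=1$, or $\Psi$ is bounded on bounded sets. Then
$$
 \rad_k\Psi=\tau_k\Psi
$$
and, for every $\beta\ge0$, with $\sup\varnothing=0$,
\begin{multline}\label{eq:profile}
 \inf_{\Phi\in\Lc_k(\beta)}\scov(\Psi+\Phi)\\
 =\sup\{\alpha>0:\ Z+\alpha\B\text{ is admissible for all }Z\in\Zc_k(\beta)\}.
\end{multline}
Both equalities remain true if only perturbations of the form \eqref{eq:elem} are allowed.
\end{theorem}

\begin{proof}
Let $\beta<\beta'<\tau_k\Psi$ and $0<\gamma<\scov\Psi$. Each $Z\in\Zc_k(\beta)$ equals $(\beta/\beta')Z'$ for some $Z'\in\Zc_k(\beta')$. By Lemma \ref{lem:adm}(ii), the set $Z+(1-\beta/\beta')\gamma\B$ is admissible. Lemma \ref{lem:lower} now yields \eqref{eq:milyutin}, and hence $\rad_k\Psi\ge\tau_k\Psi$.

Conversely, assume that no perturbation \eqref{eq:elem} with $z_i\in\beta\B$ destroys set-covering. Lemma \ref{lem:upper}, with $\alpha=0$, gives $\tau_k\Psi\ge\lambda\beta$ for all $\lambda\in(0,1)$. This proves the formula for the radius.

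The inequality $\ge$ in \eqref{eq:profile} is Lemma \ref{lem:lower}. For the other one, let $0<\alpha_0<\alpha$, with $\alpha$ smaller than the infimum over the perturbations \eqref{eq:elem}. If $Z\in\Zc_k(\beta)$ and $\lambda<1$ is close to $1$, then
$$
 Z+\alpha_0\B\subseteq\lambda Z+\big((1-\lambda)\beta+\alpha_0\big)\B\subseteq\lambda(Z+\alpha\B).
$$
So $Z+\alpha_0\B$ is admissible by Lemma \ref{lem:upper}.
\end{proof}

No completeness or continuity has been assumed. Since $\tau_1\Psi\ge\scov\Psi$, inequality \eqref{eq:milyutin} contains the estimate $\alpha-\beta$ of \cite{U15} for normed range spaces. The next examples show that it can be much stronger.

\begin{example}\label{ex:process}
Let $\Theta$ be a set-covering convex process between normed spaces. Then $A$ is admissible if and only if $A\subseteq\Theta(v)$ for some $v$ with $\|v\|\le1$. Necessity follows from $0\in\Theta(0)$, and sufficiency from $\Theta(x)+r\Theta(v)\subseteq\Theta(x+rv)$. Hence $\rad_1\Theta$ is the \emph{ordinary} covering modulus of $\Theta$.

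For $\Theta(x)=x+\R^m_+$ on the Euclidean $\R^m$, the set $z+\alpha\B$ is admissible if and only if the negative part of $z-\alpha\one$ has norm at most $1$. The largest value of this norm over $z\in\beta\B$ is $\beta+\alpha\sqrt m$. Consequently,
$$
 \scov\Theta=\frac1{\sqrt m},\qquad\rad_1\Theta=1,\qquad\inf_{\Phi\in\Lc_1(\beta)}\scov(\Theta+\Phi)=\frac{1-\beta}{\sqrt m}\quad(0\le\beta<1).
$$
In particular, \eqref{eq:milyutin} is sharp.
\end{example}

\begin{example}
Given $M>1$, let $\Psi(t,w)=[Mw-|t|,\,Mw+|t|]$ on the Euclidean plane. Increasing $|t|$ shows that $\scov\Psi\ge1$, and comparing lengths at the origin shows that $\scov\Psi\le1$. Moving $w$ shows that every $\{z\}$ with $|z|\le M$ is admissible. So $\rad_1\Psi\ge M$. On the other hand, $\{-\beta,\beta\}$ is not admissible for $\beta>1$, again by comparing lengths at the origin. So $\rad_2\Psi=1$.
\end{example}

\section{Sharp bounds for the radius and applications}\label{sec:3}

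\subsection{A Helly-type theorem}

In the last example, two translates at a time were enough to detect the modulus. This is an instance of a general fact, which requires no convexity and is governed by the dimension of the domain.

\begin{theorem}\label{thm:helly}
Let $\Psi:X\rightrightarrows\Y$ be set-covering, let $n\in\N$ and let $\theta\in(0,1]$. Suppose that:
\begin{enumerate}
\item[(i)] the closed balls of $X$ are compact and $\mathcal H^{\theta(n+1)}(X)=0$;
\item[(ii)] $\Psi$ is H\"older with exponent $\theta$ on bounded sets.
\end{enumerate}
Then $\tau_n\Psi=\scov\Psi$. In particular, this holds for $X=\R^n$ and $\theta>n/(n+1)$.
\end{theorem}

\begin{proof}
Let $0<\beta<\tau_n\Psi$. It has to be shown that $\beta\B$ is admissible. Fix $x_0\in X$, $r>0$ and finitely many points $y_1,\dots,y_N\in\Psi(x_0)+\beta r\B$. Define $F:X\to\R^N$ by $F_i(x)=\dist(y_i,\Psi(x))$. This mapping is H\"older with exponent $\theta$ on bounded sets. With the componentwise order, put
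$$
 c(p)=\min\{d(x,x_0):\ F(x)\le p\},\qquad p\in P=(0,+\infty)^N.
$$
Take $\gamma>0$ such that $\gamma\B$ is admissible. For every $x\in X$ and $s>0$ there is $u\in\ball{x}{s/\gamma}$ with $F_i(u)\le\max\{F_i(x)-s,0\}$ for all $i$. Therefore the closed set defining $c(p)$ is nonempty, the minimum is attained by (i), and
$$
 |c(p)-c(q)|\le\|p-q\|_\infty/\gamma,\qquad\forall p,q\in P.
$$

Let $\mathcal N$ be the set of those $p\in P$ for which some $x\in X$ satisfies $F_i(x)=p_i$ for at least $n+1$ indices $i$. For every set $J$ of $n+1$ indices, (i) and the H\"older property imply that the image of $(F_i)_{i\in J}$ is Lebesgue null in $\R^{n+1}$. Since $\mathcal N$ is contained in finitely many cylinders over such images, it is null in $\R^N$.

The claim is that, for $p\in P\setminus\mathcal N$ and all small $h>0$,
\begin{equation}\label{eq:dini}
 c\big(p-(h-h^2)\one\big)\le c(p)+h/\beta.
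\end{equation}
Let $x$ attain $c(p)$. The set $I=\{i:F_i(x)=p_i\}$ has at most $n$ elements. Let $0<h<\min_ip_i$. For $i\in I$, choose $v_i\in\Psi(x)$ with $\|y_i-v_i\|\le p_i+h^2$, and put $z_i=\beta(y_i-v_i)/\|y_i-v_i\|$. If $I$ is nonempty, then $\{z_i:i\in I\}$ is admissible. So there is $u\in\ball{x}{h/\beta}$ with $v_i+(h/\beta)z_i\in\Psi(u)$, and hence
$$
 F_i(u)\le\|y_i-v_i\|-h\le p_i-h+h^2,\qquad\forall i\in I.
$$
If $I$ is empty, take $u=x$. For $i\notin I$ one has $F_i(x)<p_i$, so by continuity $F_i(u)\le p_i-h$ when $h$ is small. This proves \eqref{eq:dini}.

By Fubini's theorem, for almost every $q\in P$ the point $q+t\one$ lies outside $\mathcal N$ for almost every $t\in[0,\beta r]$. For such $q$, inequality \eqref{eq:dini} shows that the Lipschitz function $t\mapsto c(q+t\one)$ has derivative at least $-1/\beta$ almost everywhere. It vanishes at $t=\beta r$, because $F(x_0)\le\beta r\one$. Hence $c(q)\le r$. Letting $q\to0$ and using compactness, one finds $u\in\ball{x_0}{r}$ with $F(u)=0$, that is, $y_1,\dots,y_N\in\Psi(u)$.

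Thus the compact sets $\{u\in\ball{x_0}{r}:y\in\Psi(u)\}$, indexed by $y\in\Psi(x_0)+\beta r\B$, have the finite intersection property. Any point $u$ common to all of them satisfies $\Psi(x_0)+\beta r\B\subseteq\Psi(u)$.
\end{proof}

\subsection{The largest gap between radius and modulus}

For $Z\subseteq\Y$, write $h_Z(y^*)=\sup_{z\in Z}\ip{y^*}{z}$. If $Z$ has at most $k$ points, the functionals $y_i^*$ can be grouped according to a point of $Z$ at which they are largest. This shows that the maximum in \eqref{eq:omega} equals
\begin{equation}\label{eq:Pk}
 P_k(y_1^*,\dots,y_n^*)=\sup_{Z\in\Zc_k(1)}\ \sum_{i=1}^nh_Z(y_i^*).
\end{equation}
From \eqref{eq:omega} one sees that $\omega_{n,k}(\Y)=1$ if $k\ge n$, that $\omega_{n,1}(\Y)=0$ if $n\ge2$, and that $\omega_{n,k}(\Y)\ge1/n$ if $k\ge2$.

\begin{lemma}\label{lem:compare}
Let $\Psi:X\rightrightarrows\Y$ be set-covering.
\begin{enumerate}
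\item[(i)] If $\omega_{n,k}(\Y)>0$, then $\tau_n\Psi\ge\omega_{n,k}(\Y)\,\tau_k\Psi$.
\item[(ii)] If $\dim\Y<\infty$, then $\inf_n\tau_n\Psi=\scov\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\gamma>0$ such that $\gamma\B$ is admissible.

(i) Let $D$ be the set of all $(w_1,\dots,w_n)\in\Y^n$ such that $\{w_1,\dots,w_n\}$ is admissible. By Lemma \ref{lem:adm}, $D$ is convex and contains $(\gamma\B)^n$. If $0<\beta<\tau_k\Psi$, then $D$ also contains $Z^n$ for every $Z\in\Zc_k(\beta)$. With $\omega=\omega_{n,k}(\Y)$, it follows that
$$
 \sup_{w\in D}\sum_i\ip{y_i^*}{w_i}\ge\beta P_k(y_1^*,\dots,y_n^*)\ge\beta\omega\sum_i\|y_i^*\|
$$
for all $y_i^*\in\Y^*$. By the Hahn--Banach theorem, $(\beta\omega\B)^n$ lies in the closure of $D$. As $0$ is interior to $D$, one gets $(\lambda\beta\omega\B)^n\subseteq D$ for every $\lambda\in(0,1)$. So $\tau_n\Psi\ge\beta\omega$.

(ii) Let $0<\beta<\inf_n\tau_n\Psi$ and $\delta>0$. Choose a finite set $Z\subseteq\beta\B$ with $\beta\B\subseteq Z+\delta\B$. Then $Z$ is admissible. With $\lambda=\gamma/(\gamma+\delta)$, so is $\lambda Z+(1-\lambda)\gamma\B=\lambda(Z+\delta\B)$, which contains $\lambda\beta\B$. Letting $\delta\to0$ gives $\scov\Psi\ge\beta$.
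\end{proof}

The following construction provides the matching lower bounds.

\begin{proposition}\label{pro:example}
Let $n,k\in\N$ and $\omega'>\omega_{n,k}(\Y)$. There is a Lipschitz mapping $\Psi$ from the Euclidean $\R^n$ into $\Y$, with closed, bounded and convex values, such that $\scov\Psi=1$ and $\rad_k\Psi\ge1/\omega'$.
\end{proposition}

\begin{proof}
Choose $\omega\in(\omega_{n,k}(\Y),\omega')$ and functionals with $\sum_i\|y_i^*\|=1$ and $P_k(y_1^*,\dots,y_n^*)<\omega$. Write $y_i^*=\mu_ie_i^*$, where $\|e_i^*\|=1$, $\mu_i\ge0$ and $\sum_i\mu_i=1$. Put $M=\max\{1,1/\omega\}$, and take $\epsilon>0$ with $\omega^2+4n\epsilon^2\le(\omega')^2$. Identify $\R^n$ with the Euclidean space $\R\times W$, where $W=\{w\in\R^n:\sum_i\mu_iw_i=0\}$. For $x=(t,w)$, define
\begin{gather*}
 \rho(x)=1+M|t|,\qquad b_i(x)=\max\Big\{1+|t|+\frac{w_i}{\epsilon},\ \frac12+M|t|\Big\},\\
 \Psi(x)=\{y\in\rho(x)\B:\ \ip{e_i^*}{y}\le b_i(x),\ i=1,\dots,n\}.
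\end{gather*}
The values are closed, bounded and convex, and they contain $0$.

\emph{Lipschitz property.} The functions $\rho$ and $b_i$ have a common Lipschitz constant $L$, and $b_i\ge\rho/2$. Let $y\in\Psi(x)$ and $\delta=L\|x-u\|$. If $2\delta\ge\rho(x)$, then $y$ is within $2\delta$ of $0\in\Psi(u)$. Otherwise, put $\lambda=1-2\delta/\rho(x)$. Then
$$
 \|\lambda y\|\le\rho(x)-2\delta\le\rho(u),\qquad\ip{e_i^*}{\lambda y}\le\lambda b_i(x)\le b_i(x)-\delta\le b_i(u).
$$
So $\lambda y\in\Psi(u)$, while $\|y-\lambda y\|\le2\delta$. Thus $\Psi$ is Lipschitz with constant $2L$.

\emph{Admissible sets.} Let $Z\subseteq\B$ be nonempty, let $c_i=h_Z(e_i^*)\in[-1,1]$, and let $s>0$. Suppose that $x=(t,w)$ and $u=(t',w')$ satisfy
\begin{equation}\label{eq:move}
 M(|t'|-|t|)\ge s,\qquad|t'|-|t|+\frac{w_i'-w_i}{\epsilon}\ge sc_i,\quad i=1,\dots,n.
\end{equation}
Then $\rho(u)\ge\rho(x)+s$ and $b_i(u)\ge b_i(x)+sc_i$, so that $\Psi(x)+sZ\subseteq\Psi(u)$.

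For $Z=\B$, condition \eqref{eq:move} is met by moving $t$ away from $0$ by $s$ and keeping $w$ fixed. Hence $\scov\Psi\ge1$. For $Z\in\Zc_k(1)$, one has $\bar c=\sum_i\mu_ic_i<\omega$ by \eqref{eq:Pk}. Condition \eqref{eq:move} is then met by moving $t$ away from $0$ by $s\omega$ and taking
$$
 w'=w+s\epsilon(c-\bar c\,\one)\in W.
$$
In this case $\|u-x\|\le s\sqrt{\omega^2+4n\epsilon^2}\le s\omega'$. Hence $\tau_k\Psi\ge1/\omega'$, and $\rad_k\Psi\ge1/\omega'$ by \eqref{eq:milyutin}.

\emph{The modulus.} Suppose that $\alpha\B$ is admissible, and let $0<r<1/(2M)$. Since $\Psi(0)=\B$, there is $u=(t,w)$ with $|t|\le r$ and $(1+\alpha r)\B\subseteq\Psi(u)$. Thus $b_i(u)\ge1+\alpha r$ for every $i$. As $\frac12+M|t|<1$, this forces $|t|+w_i/\epsilon\ge\alpha r$ for every $i$. Averaging with the weights $\mu_i$ gives $|t|\ge\alpha r$, so $\alpha\le1$.
\end{proof}

The main result can now be established.

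\begin{theorem}\label{thm:main}
Let $n,k\in\N$ and let $\Psi:\R^n\rightrightarrows\Y$. Suppose that:
\begin{enumerate}
\item[(i)] $\Psi$ is set-covering;
\item[(ii)] $\Psi$ is Lipschitz and has bounded values.
\end{enumerate}
Then
$$
 \scov\Psi\le\rad_k\Psi\le\frac{\scov\Psi}{\omega_{n,k}(\Y)}.
$$
The supremum of $\rad_k\Psi/\scov\Psi$ over all such mappings equals $1/\omega_{n,k}(\Y)$, even if only convex-valued ones are considered. In particular, this supremum is:
\begin{enumerate}
\item[(a)] equal to $1$, if $k\ge n$;
\item[(b)] infinite, if $k=1<n$;
\item[(c)] greater than $1$, if $k<n$, $\dim\Y\ge2$ and $\Y^*$ is strictly convex.
\end{enumerate}
\end{theorem}

\begin{proof}
By (ii), $\Psi$ is bounded on bounded sets. So $\scov\Psi$ is finite, and Theorem \ref{thm:radius} gives $\rad_k\Psi=\tau_k\Psi\ge\scov\Psi$. The upper bound follows from Lemma \ref{lem:compare}(i) and Theorem \ref{thm:helly}. Its optimality is Proposition \ref{pro:example}.

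Assertions (a) and (b) follow from the values of $\omega_{n,k}(\Y)$ noted above. For (c), take $n$ distinct functionals of norm $1/n$. Every partition into $k<n$ blocks puts two of them in the same block, and for that block the triangle inequality is strict. Hence $\omega_{n,k}(\Y)<1$.
\end{proof}

The dimension of the domain can be removed from the estimate. Put $\omega_k(\Y)=\inf_n\omega_{n,k}(\Y)$. The $1$-summing constant $\pi_1(\Y^*)$ is the least $C\in[1,+\infty]$ such that
$$
 \sum_i\|y_i^*\|\le C\sup_{z\in\B}\sum_i|\ip{y_i^*}{z}|
$$
for all finite families in $\Y^*$. By the Dvoretzky--Rogers theorem \cite{DR}, it is finite if and only if $\dim\Y<\infty$.

\begin{theorem}\label{thm:range}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] If $\dim\Y<\infty$, every set-covering mapping $\Psi$ from a metric space into $\Y$, which is bounded on bounded sets, satisfies $\rad_k\Psi\le\scov\Psi/\omega_k(\Y)$.
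\item[(ii)] For any $\Y$, the supremum of $\rad_k\Psi/\scov\Psi$ over the mappings of Theorem \ref{thm:main}, with $n$ arbitrary, equals $1/\omega_k(\Y)$.
\item[(iii)] One has $1/\omega_2(\Y)=\pi_1(\Y^*)$ and $\pi_1(\Y^*)/k\le1/\omega_k(\Y)\le\pi_1(\Y^*)$. So the supremum in {\rm(ii)} is finite exactly when $\dim\Y<\infty$.
\item[(iv)] If $\Y=\R^m$ is Euclidean and $\sigma$ is the uniform probability on its unit sphere, then
$$
 \omega_k(\Y)=\max_{Z\in\Zc_k(1)}\int h_Z\,d\sigma\le\sqrt{\frac{2\log k}{m}},\qquad\frac1{\omega_2(\Y)}=\frac{\sqrt\pi\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from Theorem \ref{thm:radius} and both parts of Lemma \ref{lem:compare}. Assertion (ii) follows from Theorem \ref{thm:main}.

(iii) For a finite family, let $Q=\sup_{z\in\B}\sum_i|\ip{y_i^*}{z}|$. Taking $Z=\{z,-z\}$ in \eqref{eq:Pk} gives $P_k\ge Q$. The inequality $h_Z(y^*)\le\sum_{z\in Z}|\ip{y^*}{z}|$ gives $P_k\le kQ$. This proves the two-sided estimate. Next, for $Z=\{z_1,z_2\}\subseteq\B$ one has
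$$
 h_Z(y^*)+h_Z(-y^*)=|\ip{y^*}{z_1-z_2}|.
$$
So the doubled family $(\pm y_i^*)$, whose norms add up to $2\sum_i\|y_i^*\|$, has $P_2\le2Q$. Hence $\omega_2(\Y)\le1/\pi_1(\Y^*)$, and equality follows.

(iv) Denote the maximum by $w$, and let $Z$ attain it. Averaging $\sum_ih_{UZ}(y_i^*)$ over all orthogonal maps $U$ gives $P_k\ge w\sum_i\|y_i^*\|$. Conversely, partition the sphere into finitely many nonempty Borel sets $S_i$ of diameter at most $\delta$. Choose $\xi_i\in S_i$ and put $y_i^*=\sigma(S_i)\xi_i$. The support function of a subset of $\B$ is $1$-Lipschitz, so this family has $P_k\le w+\delta$. Thus $\omega_k(\Y)=w$.

For $\lambda>0$ and $\|z\|\le1$, comparison of moments with the Gaussian gives the standard bound $\int e^{\lambda\ip{\xi}{z}}d\sigma(\xi)\le e^{\lambda^2/(2m)}$. By Jensen's inequality, $e^{\lambda w}\le ke^{\lambda^2/(2m)}$, and $\lambda=\sqrt{2m\log k}$ yields the stated estimate. Finally, for $Z=\{z_1,z_2\}$ one has $\int h_Z\,d\sigma=\frac12\int|\ip{\xi}{z_1-z_2}|\,d\sigma(\xi)$. So for $k=2$ the number $w$ is the mean absolute value of a coordinate on the sphere, namely $\Gamma(\frac m2)/(\sqrt\pi\,\Gamma(\frac{m+1}2))$.
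\end{proof}

\begin{remark}
(i) The last formula agrees with the known $1$-summing constant of Euclidean space (see \cite{Gor}). It gives $\pi/2$ for $m=2$ and $2$ for $m=3$. In general, $\omega_k(\R^m)$ is half the largest mean width of a polytope in $\B$ with at most $k$ vertices. By Theorem \ref{thm:range}(ii) and (iv), an inequality $\rad_k\Psi\le C\scov\Psi$ for all the mappings of Theorem \ref{thm:main} into $\R^m$, with $n$ arbitrary, requires $k\ge e^{m/(2C^2)}$.

(ii) The Lipschitz hypothesis in Theorem \ref{thm:main} cannot simply be omitted. With $\Psi$ as in Proposition \ref{pro:example}, let $q:\R\to W$ map every nondegenerate interval onto $W$, with $q(0)=0$. Such a map is obtained from a surjection of $\R/\mathbb Q$ onto $W$. The mapping $\tilde\Psi(t)=\Psi(t,q(t))$ is defined on the line and is bounded on bounded sets. The moves used in \eqref{eq:move} remain available, at the price of an arbitrarily small further increase of $|t'|$. The proof that the modulus is at most $1$ is unchanged. So $\scov\tilde\Psi=1$ and $\rad_k\tilde\Psi\ge1/\omega'$. Whether mere continuity suffices in Theorem \ref{thm:helly}, for $X=\R^n$, is not decided here.
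\end{remark}

\subsection{Applications to set-inclusion points}

Let $\Inc(\Phi,\Psi)=\{x\in X:\Phi(x)\subseteq\Psi(x)\}$. When $X=\Y$, let $\SFix(\Psi)$ be the set of the strongly fixed points of $\Psi$, that is, of those $x$ which are interior to $\Psi(x)$. Theorem 3.3 and Proposition 3.6 of \cite{U15} show that these sets are nonempty under completeness and semicontinuity assumptions. They require, respectively, that $\scov\Psi$ exceed the Lipschitz constant of $\Phi$, and that $\scov\Psi>1$. When the values of $\Phi$ are translates of one set, $\tau_1\Psi$ can take the place of $\scov\Psi$ in these requirements.

\begin{proposition}
Let $\Psi:X\rightrightarrows\Y$ be set-covering, with $\scov\Psi<+\infty$.
\begin{enumerate}
\item[(i)] Let $\Phi(x)=g(x)+C$, where $C$ is nonempty, closed and bounded, and $g:X\to\Y$ is Lipschitz with constant $\beta<\tau_1\Psi$. Then $\Inc(\Phi,\Psi)\ne\varnothing$ and
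$$
 \dist(x,\Inc(\Phi,\Psi))\le\frac{\exc(\Phi(x),\Psi(x))}{(1-\beta/\tau_1\Psi)\scov\Psi},\qquad\forall x\in X.
$$
\item[(ii)] If $X=\Y$ and $\tau_1\Psi>1$, then $\SFix(\Psi)\ne\varnothing$ and
$$
 \dist(x,\SFix(\Psi))\le\frac{\dist(x,\Psi(x))}{(1-1/\tau_1\Psi)\scov\Psi},\qquad\forall x\in X.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:milyutin}, $\Psi-g$ is set-covering with any positive constant $\alpha$ smaller than the denominator. Let $e=\exc(\Phi(x),\Psi(x))$, which is finite. If $e=0$, then $x\in\Inc(\Phi,\Psi)$. Otherwise $C\subseteq\ball{\Psi(x)-g(x)}{e}$, so some $u\in\ball{x}{e/\alpha}$ satisfies $C\subseteq\Psi(u)-g(u)$.

(ii) Apply (i) with $g(x)=x$ and $C=s\B$, and let $s\to0^+$.
\end{proof}

\begin{example}
By the computation in Example \ref{ex:process}, the mapping $\Psi_a(x)=ax+\one+\R^m_+$, with $a>0$, has $\tau_1\Psi_a=a$ and $\scov\Psi_a=a/\sqrt m$. Assertion (ii) applies for every $a>1$, whereas the condition $\scov\Psi_a>1$ requires $a>\sqrt m$. Since $\Psi_1$ has no fixed point at all, the condition $\tau_1\Psi>1$ cannot be relaxed to $\tau_1\Psi\ge1$.
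\end{example}

\end{document}
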